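# How close can exact MCMC for jump-diffusions get to Metropolis–Hastings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact MCMC for discretely observed jump-diffusions takes each accept/reject decision from a finite skeleton of the missing path. Gonçalves, Łatuszyński and Roberts do this with Barker's rule, which loses a factor of up to 2 against Metropolis–Hastings. We determine the price of recovering that factor for algorithms that see the path through its values, layers, extrema and passage times. Cost is the number of knots in the skeleton.

Metropolis–Hastings can be implemented exactly. However, under a mild non-degeneracy condition on the model, its expected cost in the usual independence update of the path is infinite, and coming within a factor $1+\varepsilon$ of it costs at least a constant times $\log\log(1/\varepsilon)$.

Under Lipschitz and density conditions on the update, and for small $\varepsilon$, we give an algorithm and a matching lower bound. The optimal expected cost is of order $\Lambda^2\log\{1+\sqrt{\log(1/\varepsilon)}/\Lambda\}$, where $\Lambda$ measures the size of the update.

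## 1 Introduction

Jump-diffusions describe quantities, such as prices and exchange rates, that fluctuate continuously and occasionally move by a large amount. Their transition densities are rarely available, so Bayesian inference usually imputes the path between observations. Gonçalves, Łatuszyński and Roberts (2023), henceforth GLR, showed how to do this without discretising time, even for unbounded drifts and jump rates. Their Markov chain moves on a space of paths but only ever unveils a finite *skeleton*, consisting of some path values and some bounds called layers.

The acceptance ratio $e^Z$ of such a chain contains a path integral and cannot be evaluated. GLR therefore replace the Metropolis–Hastings (MH) probability $\min(1,e^Z)$ by the probability $e^Z/(1+e^Z)$ of Barker (1965), which their Two-Coin algorithm can simulate. They identify the smoothness of Barker's function as what makes this possible. Its price is a factor of up to 2 in the acceptance probability.

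This paper determines how far that factor can be reduced. We consider all rules that consult the path through a skeleton, and we count the knots of the skeleton. Suppose that the update involves $T$ bridges and that the integrand in $Z$ has Lipschitz constant $K$, and put $\Lambda=KT^{3/2}$. Under the assumptions of Section 2.1, and for small $\varepsilon$, the least expected number of knots needed to come within a factor $1+\varepsilon$ of MH is of order

$$
\Lambda^2\log\left(1+\frac{\sqrt{\log(1/\varepsilon)}}{\Lambda}\right). \tag{1}
$$

For a fixed problem, (1) grows like $\log\log(1/\varepsilon)$. For fixed $\varepsilon$ it is of order $\Lambda$, which is linear in $T$ when $K$ is of order $T^{-1/2}$. At $\varepsilon=0$ our algorithm still terminates and implements MH exactly. The probability that it uses more than $n$ knots is then of order $\min(1,\Lambda^2/n)$, and no skeleton rule has a lighter tail.

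For the path update of GLR, the $\log\log(1/\varepsilon)$ lower bound and the infinite expected cost of MH need almost no assumptions. It is enough that the integrand has a continuous non-zero space derivative somewhere.

The rest of Section 1 reviews earlier work and states the accept/reject problem. Section 2 defines skeleton rules. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 applies both to updates from GLR, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Literature review on intractable acceptance probabilities

MH is the best reversible rule for a given proposal (Peskun, 1973). Łatuszyński and Roberts (2013) bound the asymptotic variance under Barker's rule by $2\sigma^2_{MH}+\sigma^2_\pi$, where $\sigma^2_\pi$ is the variance under the target. The *lazy* rule $\min(1,e^Z)/(1+\varepsilon)$, which we shall simulate, has asymptotic variance $(1+\varepsilon)\sigma^2_{MH}+\varepsilon\sigma^2_\pi$.

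When the ratio is accessible only through coins of unknown bias, MH cannot in general be simulated (Keane and O'Brien, 1994; see Gonçalves et al., 2017). That obstruction does not settle the question for paths, since layers give deterministic bounds on $Z$. Lazy rules were used with Bernoulli factories by Herbei and Berliner (2014). Agrawal et al. (2023) introduce rational acceptance functions that converge to MH. The cost of their factory grows along the sequence, and they ask for more efficient constructions.

Other work reduces the cost of Barker's rule. Vats et al. (2022) give up some acceptance probability for earlier termination. Stumpf-Fétizon and Gonçalves (2026) replace the typically exponential dependence of the Two-Coin algorithm on the data size by a polynomial one. Zhang et al. (2020) prove a lower bound for exact minibatch MH, in a model where the terms of a finite sum are read one at a time. We know of no earlier lower bound on the skeleton needed to approach MH, and of no earlier rule whose cost is doubly logarithmic in $1/\varepsilon$.

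Two known rates lie behind (1). With $n$ knots, a Brownian path can be enclosed to within order $n^{-1/2}$ (Beskos et al., 2012), and free placement of the knots does not improve the order of approximation (Creutzig et al., 2007). Its integral, on the other hand, can be estimated with error of order $n^{-1}$ (see Ritter, 2000).

Our algorithm uses the Poisson estimator (Beskos et al., 2006) within the reverse-time martingale scheme of Łatuszyński et al. (2011), which builds on Nacu and Peres (2005). The new ingredient is a family of envelopes that stays valid while the layers and the Poisson rate are refined together.

### 1.2 The jump-diffusion model and its accept/reject step

After the Lamperti transform, the model is a real-valued process

$$
dX_s=\alpha(X_{s-})\,ds+dW_s+dJ_s ,
$$

where $J$ jumps at rate $\lambda(s,X_{s-})$. The likelihood of a complete path is a product of computable terms and $\exp\{-\int\phi(s,X_s)\,ds\}$ (GLR, Lemma 1), where

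$$
\phi(s,x)=\tfrac12(\alpha^2+\alpha')(x)+\lambda(s,x). \tag{2}
$$

Fix the observations, the jumps, the states at the jump times and the parameter values involved in an update. What remains unknown is a finite number $T$ of continuous bridges. Subtract its chord from each bridge, apply Brownian scaling to give it unit length, and place the results end to end. This gives a continuous function $Y$ on $[0,T]$ that vanishes at the integers.

Let $\mathbb W$ be the law under which these bridges are independent standard Brownian bridges. At stationarity, the law of $Y$ and the log acceptance ratio have the form

$$
\mathbb Q(dY)\propto\exp\left\{-\int_0^T\chi(s,Y_s)\,ds\right\}\mathbb W(dY),
\qquad
Z=Z_0+\int_0^T\psi(s,Y_s)\,ds. \tag{3}
$$

In a parameter update, $\chi$ is the rescaled $\phi$ at the current parameter, and $\psi$ is the rescaled difference between the current and proposed $\phi$. In a path update, $Y$ contains the proposed bridges, on which $\chi=0$, and the current ones.

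Throughout, $\chi$ and $\psi$ are measurable, bounded on bounded sets and continuous in their second argument. The term $Z_0$ is known to the algorithm. It may be random, but is independent of $Y$.

## 2 Background material on skeletons

Let $\omega$ be a random seed, independent of $Y$, that contains $Z_0$ and all the randomness used by an algorithm.

**Definition.** A *skeleton rule* is a measurable map from $(\omega,Y)$ to a decision $D\in\{0,1\}$ and an almost surely finite set $S\subset[0,T]$ of *knots*, with the following property. Suppose that $S=S(\omega,Y)$ is finite. Suppose also that the graphs of $Y'$ and $Y$ have the same convex hull over each interval between consecutive points of $S\cup\{0,1,\dots,T\}$. Then $(\omega,Y')$ gives the same $D$ and $S$ as $(\omega,Y)$.

We write $D=1$ for acceptance and call $N=|S|$ the *cost*.

The convex hull over an interval determines the end values and the extrema of the path, with their locations. It also determines the extrema after any linear trend is removed. It certifies a first passage across a line, provided that the starting time and the passage time are knots.

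The definition therefore covers any adaptive combination of point evaluations, layers (Beskos et al., 2008), intersection layers (Beskos et al., 2012; Pollock et al., 2016) and exit times (Chen and Huang, 2013). In particular, it covers the Two-Coin algorithm with any amount of layer refinement. Computation between queries is unrestricted. Direct access to time integrals of the path is not covered.

Detailed balance forces

$$
P(D=1\mid Y,Z_0)\le\min(1,e^Z), \tag{4}
$$

and we call a rule *valid* if it satisfies (4). Its *deficit* is the loss in overall acceptance rate,

$$
E\{\min(1,e^Z)\}-P(D=1).
$$

A valid rule that accepts with probability at least $\min(1,e^Z)/(1+\varepsilon)$ has deficit at most $\varepsilon$.

### 2.1 Some notation and assumptions

Fix $K\ge T^{-1/2}$ and $\beta\in(0,1]$, and put

$$
\Lambda=KT^{3/2}\ge T,\qquad L=\log(1/\varepsilon).
$$

Call $(s,y)$ *sensitive* if two conditions hold on the box $\{(s',y'):|s'-s|<\beta,\ |y'-y|<\beta\}$. The first is $|\chi|\le1/\beta$. The second is that either $\partial_y\psi\ge\beta K$ throughout or $\partial_y\psi\le-\beta K$ throughout. Let $G$ be the event that $(s,Y_s)$ is sensitive for a set of times of measure at least $\beta T$.

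We shall use the following assumptions.

* **(a)** $d\mathbb Q/d\mathbb W\le e^{T/\beta}$.
* **(b)** $|\psi(s,y)-\psi(s,y')|\le K|y-y'|$ for all $s,y,y'$.
* **(c)** $P(|Z|\le z)\le z/\beta$ for all $z>0$.
* **(d)** $P(G,\,-2z\le Z\le-z)\ge\beta z$ for $0<z\le\beta$.

Assumptions (c) and (d) say that $Z$ has a density of order one near zero, and that it really depends on the path there. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta$.

## 3 A lower bound for all skeleton rules

**Theorem 1.** *Assume (a) and (d). There are $c,\varepsilon_0>0$, depending only on $\beta$, such that every valid skeleton rule with deficit at most $\varepsilon\in(0,\varepsilon_0]$ satisfies*

$$
P(N>n)\ge c\min(1,\Lambda^2/n)\qquad\text{for }0<n\le c\max(L,\Lambda\sqrt L), \tag{5}
$$

*and*

$$
E(N)\ge c\,\Lambda^2\log(1+\sqrt L/\Lambda). \tag{6}
$$

*If the rule implements MH exactly, the inequality in (5) holds for all $n>0$ and $E(N)=\infty$.*

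**Proof.** See Appendix B.

An informal calculation explains the form of the bound. When $Z=-z$ is slightly negative, a valid rule must reject with probability about $z$. When $Z\ge0$, it may almost never reject. Before rejecting, it must therefore be nearly sure of the sign of $Z$. Certainty requires about $\Lambda^2/z^2$ knots, and confidence $1-\varepsilon$ requires about $\Lambda\sqrt L/z$. The integral

$$
\int_0^1z\min(\Lambda^2/z^2,\ \Lambda\sqrt L/z)\,dz
$$

has the order of (1).

To prove this for adaptive knots, we find many short time cells in which the sign of one Gaussian coefficient of the path can be changed without changing the convex hull. A rule cannot see that sign unless it places a knot in the cell. Biasing the unseen signs raises $Z$ and leaves the decision unchanged, which turns justified rejections into unjustified ones.

## 4 An algorithm that attains the bound

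The algorithm works through levels $j=0,1,\dots$. At early levels it tries to certify the sign of $Z$ from layers. Once that becomes more expensive than estimation, it relies on Poisson estimators, and the slack $\varepsilon$ absorbs their rare errors without introducing bias.

For $0<\varepsilon\le1/e$, set

$$
\delta_j=2^{-j},\qquad\eta_j=\varepsilon\,8^{-j},\qquad
w_j=\max\left\{\delta_j,\ (\Lambda\delta_j/\sqrt L)^{1/2}\right\}.
$$

Let $j_0$ be the first $j\ge0$ with $\delta_j\le\Lambda/\sqrt L$, and define the non-decreasing rates

$$
r_j=2\quad(j<j_0),\qquad r_j=48\,w_{j_0}\delta_j^{-2}\log(2/\eta_j)\quad(j\ge j_0).
$$

For $\varepsilon=0$, take $j_0=\infty$, $w_j=\delta_j$ and $\eta_j=0$.

### 4.1 Nested Poisson estimators

Divide $[0,T]$ into $m$ equal cells. For $s$ in a cell $I$, let $\psi^-(s)$ and $\psi^+(s)$ be the minimum and maximum of $\psi(s,\cdot)$ over $[\min_IY,\max_IY]$. Put $Z^\pm=Z_0+\int_0^T\psi^\pm(s)\,ds$.

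As $m$ runs through $T,2T,4T,\dots$, these brackets are nested. By dominated convergence, $Z^+-Z^-\to0$. Let $m_j$ be the first such $m$ with $Z^+-Z^-\le w_j$, and write $\psi_j^\pm$ and $Z_j^\pm$ for the corresponding brackets.

Let $\Pi$ be a unit-rate Poisson process on $[0,T]\times\mathbb R\times(0,\infty)$, and define

$$
M_j=\#\{(s,b,t)\in\Pi:\ \psi(s,Y_s)<b\le\psi_j^+(s),\ t\le r_j\},
\qquad
R_j=e^{Z_j^+}(1-1/r_j)^{M_j}.
$$

Then $R_j$ is an unbiased estimator of $e^Z$. Finding $M_j$ requires $Y_s$ only at the finitely many points of $\Pi$ with $\psi_j^-(s)<b\le\psi_j^+(s)$ and $t\le r_j$.

Because all levels use the same $\Pi$, the law of $M_j$ given $Y$, $Z_0$ and all later counts is that of the independent sum

$$
\mathrm{Bin}(M_{j+1},\,r_j/r_{j+1})+\mathrm{Poi}\{r_j(Z_j^+-Z_{j+1}^+)\} \tag{7}
$$

(Lemma 4). The unknown $Z$ does not appear in (7).

### 4.2 The accept/reject decision

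Let $u_j(v)=v$ if $j\ge j_0$ and $v\le e^{-\delta_j}$, and let $u_j(v)=1$ otherwise. Call level $j$ *final* if $j\le j_0$ and $0\notin(Z_j^-,Z_j^+)$. Up to the first final level, if there is one, define

$$
(P_j^-,P_j^+)=
\begin{cases}
(1,\ 1)&\text{if $j$ is final and }Z_j^-\ge0,\\
(R_j,\ R_j)&\text{if $j$ is final and }Z_j^-<0,\\
\big(\min(1,R_j),\ u_j(R_j)+\eta_j\big)&\text{otherwise.}
\end{cases}
$$

Set $(\hat P_0^-,\hat P_0^+)=(0,1+\varepsilon)$. For $j\ge1$, let $\hat P_j^\pm$ be the expectation of $P_{j-1}^\pm$ given $(Y,Z_0,M_j)$, which is computed from (7). Lemma 6 shows that

$$
\hat P_j^-\le P_j^-\le P_j^+\le\hat P_j^+ .
$$

> **Algorithm 1: lazy Metropolis–Hastings from a skeleton**
>
> 1. Set $j=0$.
> 2. Bisect all cells until $Z^+-Z^-\le w_j$.
> 3. Unveil $Y$ at the new Poisson times, and compute $P_j^\pm$ and $\hat P_j^\pm$.
> 4. Draw a fresh $U$ uniformly on $(\hat P_j^-,\hat P_j^+)$.
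> 5. If $U\le P_j^-$, accept. If $U>P_j^+$, reject. Otherwise increase $j$ by one and go to step 2.

This is a skeleton rule whose knots are the grid points and the Poisson times.

**Theorem 2.** *Let $0\le\varepsilon\le1/e$.*

1. *For every $Y$ and $Z_0$, Algorithm 1 stops almost surely and accepts with probability exactly $\min(1,e^Z)/(1+\varepsilon)$. This requires none of (a)–(d).*
2. *If (a)–(c) hold and $\varepsilon>0$, then $E(N)\le C\Lambda^2\log(1+\sqrt L/\Lambda)$.*
3. *If (a)–(c) hold and $\varepsilon=0$, then $P(N>n)\le C\Lambda^2/n$ for all $n>0$.*

**Proof.** See Appendix B.

Theorems 1 and 2 together give the following.

**Corollary 1.** *Assume (a)–(d) and let $0<\varepsilon\le\varepsilon_0$. Among valid skeleton rules, the least expected cost has the order (1), with constants depending only on $\beta$. This holds whether one requires deficit at most $\varepsilon$ or acceptance probability exactly $\min(1,e^Z)/(1+\varepsilon)$.*

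### 4.3 Practical implementation

Exact extrema are not needed. The cost analysis uses only three properties of the brackets: they are determined by the path, they are nested, and their gap on a cell $I$ of length $h$ is at most a constant times $K(\operatorname{osc}_IY+\sqrt h)$. Here $\operatorname{osc}_IY=\max_IY-\min_IY$.

The intersection layers of Beskos et al. (2012) provide such brackets, and Pollock et al. (2016) give the conditional simulation steps. If $\psi$ is also $\frac12$-Hölder in $s$ with constant $K$ on each unit interval, the brackets may be taken piecewise constant.

The quantities $\hat P_j^\pm$ reduce to finite sums. Indeed, $R_{j-1}$ has conditional mean $R_j$, and each of $\min(1,R_{j-1})$ and $u_{j-1}(R_{j-1})$ is either constant or equal to $R_{j-1}$ for all but finitely many values of $M_{j-1}$. Theorem 2 counts knots and does not bound this arithmetic. We have not optimised the constants.

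## 5 Examples

### 5.1 Updating the missing paths

GLR (Section 4.2.1) update the path between two consecutive observations with an independence sampler. The proposal is the sum of a compound Poisson process and a Brownian bridge that matches the end points. Fix the parameter and the two observations, and suppose that the current path has its target law.

**Theorem 3.** *Let $\phi$ in (2) be locally bounded and continuous in $x$. Suppose that $\partial_x\phi$ exists, is continuous and does not vanish on some open rectangle of times and states within the observation interval. Then there are $c,\varepsilon_0>0$, depending on the model, the proposal and the observations, with the following property.*

*Every valid skeleton rule for this update with deficit at most $\varepsilon\in(0,\varepsilon_0]$ uses at least $c\log\log(1/\varepsilon)$ knots of the proposed path on average. Every skeleton rule that implements MH satisfies $P(N>n)\ge c/n$ for all $n\ge1$. Both conclusions hold even if the rule is given the entire current path for free.*

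**Proof.** See Appendix B.

The proposal is new at each iteration, so knots saved from earlier iterations cannot reduce this cost. Some dependence of $\phi$ on $x$ is needed, since otherwise its integral is known.

The next result shows that the rate is attained for nonlinear models.

**Proposition 1.** *Suppose that $\phi$ does not depend on time, that it is twice continuously differentiable with $\phi,\phi',\phi''$ bounded, and that $\phi'\ne0$ at the left observation. Condition on neither path having jumps. Then Algorithm 1, applied to the current and proposed bridges together, has $E(N)=O\{\log\log(1/\varepsilon)\}$ as $\varepsilon\to0$.*

**Proof.** See Appendix B.

For a diffusion with Brownian bridge proposals the conditioning is vacuous. Thus for $\alpha(x)=\sin x$ and almost every left observation, the optimal expected cost of the path update is of exact order $\log\log(1/\varepsilon)$.

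### 5.2 A parameter update: the Ornstein–Uhlenbeck process with jumps

Take $\alpha(x)=-\rho(x-\mu)$ with $\rho>0$ and a constant jump rate, as in Section 5.2 of GLR, and consider a move from $\mu$ to $\mu'$. Let the $T$ bridges have lengths $\Delta_i\le1$ and end points $x_i,x_i'$.

**Proposition 2.** *Suppose that, for some $B\ge1$, at least $T/B$ of the bridges have $\Delta_i\ge1/2$, and that*

$$
\sum_{i=1}^T\{(x_i-\mu)^2+(x_i'-\mu)^2\}\le BT,\qquad
B^{-1}\le\sqrt T\,|\mu'-\mu|\le B,\qquad|E(Z)|\le B.
$$

*Then (a)–(d) hold with $\Lambda=\max(1,\rho^2B)\,T$ and with $\beta$ depending only on $\rho$ and $B$.*

**Proof.** See Appendix B.

For small $\varepsilon$, the optimal expected cost is therefore of order $T^2\log(1+\sqrt L/T)$, uniformly in $T$ and $\varepsilon$. Any fixed $\varepsilon>0$ can be achieved with $O(T)$ knots on average. Exact MH needs at least of order $T^2$ knots with probability bounded away from zero, and has infinite expected cost.

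In this example $Z$ happens to be Gaussian, which makes the assumptions easy to verify. A special-purpose method could sample $\int X_s\,ds$ directly, but it would not be a skeleton rule.

## 6 Conclusions

Within skeleton-based MCMC, the factor 2 lost by Barker's rule can be reduced to $1+\varepsilon$. Under (a)–(d), the optimal expected number of knots has the order (1), which for a fixed problem is doubly logarithmic in $1/\varepsilon$. The factor cannot be reduced to 1 at finite expected cost.

The lazy rule has the same kink as MH, so lack of smoothness alone does not make the expected cost infinite. What separates the two rules is that MH can never reject when $Z\ge0$. Each of its rejections must therefore be supported by a skeleton that certifies the sign of $Z$.

The lower bounds concern accept/reject steps on an imputed path. They do not cover marginal algorithms or methods that sample time integrals jointly with layers. Whether a tuned version of Algorithm 1 is faster than the Two-Coin algorithm on real data remains to be investigated.

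## Appendix A - Auxiliary results

In Lemmas 1–3, $m$ is a multiple of $T$, and $[0,T]$ is divided into $m$ cells of length $h=T/m$. We use the following Chernoff bound: a sum of independent indicators with mean at least $\nu$ is smaller than $\nu/2$ with probability at most $e^{-\nu/8}$.

**Lemma 1.** *Under (a), there is $C_0\ge1$, depending only on $\beta$, such that*

$$
P\Big(\sum_I\operatorname{osc}_IY>C_0m\sqrt h\Big)\le e^{-m}.
$$

**Proof.** Under $\mathbb W$, write each bridge as $W_u-uW_1$ for an independent Brownian motion $W$. Within a unit interval,

$$
\sum_I\operatorname{osc}_IY\le\sum_I\operatorname{osc}_IW+|W_1|\le2\sum_I\operatorname{osc}_IW .
$$

The $m$ variables $h^{-1/2}\operatorname{osc}_IW$ are i.i.d., and $\kappa=\log E\exp(h^{-1/2}\operatorname{osc}_IW)$ is a finite universal constant. Take $C_0=2(\kappa+1+1/\beta)$. By Markov's inequality, the event has $\mathbb W$-probability at most $e^{-(1+1/\beta)m}$. Now apply (a) and $T\le m$. ∎

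### Signs that a skeleton cannot see

For a cell $I=[t,t+h]$, let $e_I$ be the symmetric tent function of height $\sqrt{h/12}$ supported on the middle third of $I$. Then

$$
\int(e_I')^2=1,\qquad\int e_I=\frac{h^{3/2}}{12\sqrt3}.
$$

Put $\xi_I=\int e_I'\,dY$ and $Y^\circ=Y-\sum_I\xi_Ie_I$. Under $\mathbb W$, the $\xi_I$ are independent standard normal variables, independent of $Y^\circ$. Let $\mathcal G$ be the $\sigma$-field generated by $Y^\circ$ and all the $|\xi_I|$.

On $I$, let $\tilde Y$ be $Y^\circ$ minus its chord, divided by $\sqrt h$. We call $I$

* *shielded* if $1<|\xi_I|<2$, if $|\tilde Y|<1$ on the middle third, and if on each outer third $|\tilde Y|<3$, $\max\tilde Y>2$ and $\min\tilde Y<-2$;
* *steep* if $|Y_{t+h}-Y_t|\le\beta/4$ and the two conditions in the definition of a sensitive point hold on $I\times(Y_t-\beta/2,\,Y_t+\beta/2)$;
* *good* if it is both shielded and steep.

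All three properties are $\mathcal G$-measurable.

**Lemma 2.** *Under (a), there are $\gamma\in(0,1)$ and $k_0$, depending only on $\beta$, such that the following hold for $m\ge k_0T$.*

1. *Changing the sign of $\xi_I$ in a good cell leaves the convex hull of the graph over $I$ unchanged.*
2. *In a good cell, one of the two signs, called favourable, makes $Z$ larger than the other does by at least $\beta\Lambda m^{-3/2}/11$.*
3. *Given $\mathcal G$, the signs are independent under $\mathbb Q$. In a good cell, each sign has probability at least $1/3$.*
4. *$P(G,\ \text{fewer than }2\gamma m\text{ cells are good})\le2e^{-\gamma m/4}$.*

**Proof.** Since $h\le1/k_0$, we may take $h$ as small as required in terms of $\beta$.

(1) Remove the chord and divide by $\sqrt h$. For either sign, the path on the middle third has absolute value less than $1+2/\sqrt{12}<2$. It therefore lies below the segment joining the maxima of the two outer thirds, and above the segment joining their minima. So the hull is determined by the outer thirds.

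(2) Both versions of the path stay within $\beta/4+3\sqrt h<\beta/2$ of $Y_t$. They differ by $2|\xi_I|e_I\ge2e_I$. By steepness, their values of $Z$ differ by at least

$$
2\beta K\int e_I=\frac{\beta Kh^{3/2}}{6\sqrt3}\ge\frac{\beta\Lambda m^{-3/2}}{11}.
$$

(3) Under $\mathbb W$, the signs are independent and uniform given $\mathcal G$. The density in (3) factorises over cells, so independence is preserved under $\mathbb Q$. In a good cell, the absolute log odds are at most $2h/(3\beta)\le\log2$.

(4) On $G$, at least $\beta m$ cells contain a time $s$ at which $(s,Y_s)$ is sensitive. Outside the event in Lemma 1, at most $4C_0m\sqrt h/\beta\le\beta m/2$ cells have oscillation greater than $\beta/4$. If $h<\beta$, a cell that contains a sensitive time and has oscillation at most $\beta/4$ is steep. Hence, on $G$ and outside the event in Lemma 1, at least $\beta m/2$ cells are steep.

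Steepness depends only on the grid values. Given those values, the paths in the cells, minus their chords, are independent Brownian bridges under $\mathbb W$. By scaling, the cells are then shielded independently with a universal probability $p_0$. This probability is positive because the defining conditions describe a non-empty open set of bridge paths.

Put $\gamma=p_0\beta/8$. By the Chernoff bound, the $\mathbb W$-probability of at least $\beta m/2$ steep cells but fewer than $2\gamma m$ good cells is at most $e^{-\gamma m/2}$. By (a), its $\mathbb Q$-probability is at most $e^{-\gamma m/4}$ when $k_0\ge4/(\beta\gamma)$. Adding the probability in Lemma 1 gives the claim. ∎

**Lemma 3.** *Assume (a). Let $m\ge k_0T$, $0<a\le1$ and $c_1=\beta\gamma/66$. Every valid skeleton rule with deficit at most $\varepsilon$ satisfies*

$$
P\left(G,\ D=0,\ N\le\gamma m,\ Z\ge-\frac{c_1a\Lambda}{\sqrt m}\right)
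\le e^{a^2m}\sqrt\varepsilon+e^{-\gamma am/24}+2e^{-\gamma m/4}.
$$

**Proof.** By (4) and the definition of the deficit,

$$
P(D=0,\ Z\ge0)\le\varepsilon. \tag{8}
$$

Let $\mathcal A$ be the event that $D=0$, $N\le\gamma m$ and at least $2\gamma m$ cells are good. Condition on $\omega$, on $\mathcal G$ and on the signs in the cells that are not good. Only the vector of signs in the good cells remains random.

For a sign vector in $\mathcal A$, call a good cell *free* if its interior contains no knot. At least $\gamma m$ cells are free. Each free cell lies between consecutive knots. By Lemma 2(1) and the definition of a skeleton rule, changing any of the free signs changes neither $D$ nor $S$, and so does not change the set of free cells.

The sign vectors in $\mathcal A$ are therefore partitioned into subcubes. In each subcube the free signs vary and the others are fixed. Conditionally on a subcube, the free signs are independent, with the laws in Lemma 2(3).

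On $\mathcal A$, make each unfavourable free sign favourable with probability $a$, independently. Let $Z'$ be the new log ratio. Each free sign changes with probability at least $a/3$. Thus at least $\gamma am/6$ signs change, except with conditional probability at most $e^{-\gamma am/24}$. When that many change, Lemma 2(2) gives $Z'-Z\ge c_1a\Lambda/\sqrt m$. Hence

$$
P(\mathcal A,\ Z\ge-c_1a\Lambda/\sqrt m)\le P(\mathcal A,\ Z'\ge0)+e^{-\gamma am/24}. \tag{9}
$$

Suppose that a sign was favourable with probability $\pi\ge1/3$. The density of its new law with respect to its old law has second moment

$$
1+a^2(1-\pi)/\pi\le1+2a^2 .
$$

On each subcube, the joint density $\varrho$ therefore has conditional second moment at most $e^{2a^2m}$. The modified vector stays in the same subcube, so the Cauchy–Schwarz inequality and (8) give

$$
P(\mathcal A,\ Z'\ge0)=E(\varrho\,;\ \mathcal A,\ Z\ge0)\le e^{a^2m}\sqrt\varepsilon .
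$$

Combine this with (9) and Lemma 2(4). ∎

### Properties of the estimators

In Lemmas 4–6, $Y$ and $Z_0$ are fixed. The brackets and the first final level are then non-random.

**Lemma 4.** *The law of $M_j$ given $(M_k)_{k>j}$ is (7). For $q\ge1$ or $q\le0$, put $g=r_j\{1-(1-1/r_j)^q\}$. Then*

$$
E(R_j^q)=e^{(q-g)Z_j^+}e^{gZ},\qquad
E(R_j^q\mid M_{j+1})\le e^{(q-g)Z_j^+}R_{j+1}^{\,g}. \tag{10}
$$

*Moreover, $E(R_j\mid M_{j+1})=R_{j+1}$.*

**Proof.** The points counted by $M_j$ are of two kinds. Those with $b>\psi^+_{j+1}(s)$ lie in a region that is disjoint from all later counting regions and has volume $r_j(Z_j^+-Z_{j+1}^+)$. The others are the points counted by $M_{j+1}$ that have $t\le r_j$.

The $t$-coordinates of the points counted by $M_{j+1}$ are independent and uniform on $(0,r_{j+1}]$. They do not affect the later counts, because the rates are non-decreasing. This proves (7).

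We have $R_j^q=e^{qZ_j^+}(1-g/r_j)^{M_j}$. The first identity in (10) follows because $M_j$ is Poisson with mean $r_j(Z_j^+-Z)$. From (7),

$$
E(R_j^q\mid M_{j+1})=e^{(q-g)Z_j^+}\,e^{gZ_{j+1}^+}\,(1-g/r_{j+1})^{M_{j+1}}.
$$

Here $g\le r_j$, and either $g\ge1$ or $g\le0$. Bernoulli's inequality gives $0\le1-g/r_{j+1}\le(1-1/r_{j+1})^g$. The second inequality is an equality when $q=g=1$. ∎

**Lemma 5.** *Suppose that no level is final. Let $j\ge j_0$ and write $\delta=\delta_j$.*

1. *If $R_{j+1}\le e^{-\delta/2}$, then $E\{(R_j-1)_+\mid M_{j+1}\}\le\eta_j/2$.*
2. *If $R_{j+1}>e^{-\delta/2}$, then $P(R_j\le e^{-\delta}\mid M_{j+1})\le\eta_j/2$.*
3. *If $|Z|>2\delta$, then $P(e^{-\delta}<R_j<1)\le\eta_j/2$.*

**Proof.** Write $w=w_{j_0}\ge\delta$ and $r=r_j$. Since $Z_{j_0}^-<0$, we have $Z_j^+\le Z_{j_0}^+\le w$. Put $p=r\delta/(12w)$. Then

$$
p\ge1,\qquad p/r\le1/12,\qquad e^{-p\delta/4}=\eta_j/2 .
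$$

We apply Lemma 4 with $q=p$ and with $q=-p$. For $q=p$, we have $0\le q-g\le p^2/(2r)$, so

$$
(q-g)Z_j^+\le p\delta/24,\qquad g\ge23p/24 .
$$

For $q=-p$, the bounds $1+p/r\le(1-1/r)^{-p}\le(1-p/r)^{-1}$ give $0\le q-g\le2p^2/r$, so

$$
(q-g)Z_j^+\le p\delta/6,\qquad p\le-g\le7p/6 .
$$

In case 1, use $(R_j-1)_+\le R_j^p$. By (10), the expectation is at most $\exp\{p\delta(1/24-23/48)\}$.

In case 2, Markov's inequality for $R_j^{-p}$ gives the bound $\exp\{p\delta(-1+1/6+7/12)\}$.

In case 3, if $Z<-2\delta$ then $P(R_j>e^{-\delta})\le\exp\{p\delta(1+1/24-23/12)\}$. If $Z>2\delta$ then $P(R_j<1)\le\exp\{p\delta(1/6-2)\}$.

All four bounds are at most $e^{-p\delta/4}$. ∎

**Lemma 6.** *At every level up to and including the first final one, or at every level if none is final,*

$$
\hat P_j^-\le P_j^-\le P_j^+\le\hat P_j^+ \tag{11}
$$

*and*

$$
E(P_j^+-P_j^-)\le2\eta_j+2\delta_j\mathbf 1\{|Z|\le2\delta_j\}. \tag{12}
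$$

**Proof.** At a final level with $Z_j^-<0$, we have $Z_j^+\le0$ and so $R_j\le1$. Hence in every case

$$
\min(1,R_j)\le P_j^-\le P_j^+\le1+\eta_j .
$$

This proves the middle inequality of (11), and all of (11) for $j=0$.

Suppose that no level up to $j$ is final. Jensen's inequality and Lemma 4 give

$$
\hat P_{j+1}^-\le\min(1,R_{j+1})\le P_{j+1}^- .
$$

If $j<j_0$, then $\hat P_{j+1}^+=1+\eta_j\ge P_{j+1}^+$. If $j\ge j_0$, then no level is final, and we claim that

$$
E\{u_j(R_j)\mid M_{j+1}\}\ge u_{j+1}(R_{j+1})-\eta_j/2 .
$$

When $R_{j+1}\le e^{-\delta_{j+1}}$, this follows from $u_j(v)\ge v-(v-1)_+$ and Lemma 5(1). Otherwise it follows from Lemma 5(2). Since $\eta_j/2\ge\eta_{j+1}$, we obtain $\hat P_{j+1}^+\ge P_{j+1}^+$.

At a final level, (12) is trivial. At a non-final level $j<j_0$, we have $|Z|\le\delta_j$, and $R_j\ge1$ unless $M_j\ge1$. Thus

$$
E(P_j^+-P_j^-)\le\eta_j+E(M_j)\le\eta_j+2\delta_j .
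$$

At a non-final level $j\ge j_0$,

$$
P_j^+-P_j^-\le\eta_j+\delta_j\mathbf 1\{e^{-\delta_j}<R_j<1\},
$$

and Lemma 5(3) completes the proof. ∎

## Appendix B - Proofs

### Proof of Theorem 1

Put $M=\max(L,\Lambda\sqrt L)$, and let $m$ be a multiple of $T$ with $k_0T\le m\le M$. Define

$$
u=\min(m,L),\qquad a=\tfrac12\sqrt{u/m},\qquad\tau=\min(1,\Lambda^2/m).
$$

Then $a^2m\le L/4$ and $am\ge u/2$. The right-hand side in Lemma 3 is therefore at most $4e^{-\gamma u/48}$.

We next check that

$$
\Lambda^2u/m^2\ge\tau\ge1/u. \tag{13}
$$

If $m\le L$, then $u=m$ and (13) follows from $\Lambda\ge1$. If $m>L$, then $m\le\Lambda\sqrt L$. In that case $\Lambda^2/m\ge\Lambda^2L/m^2\ge1$, so $\tau=1$ and (13) holds again.

Let $z=c_1\sqrt\tau/4$, so that $z\le\beta$. By (13), $2z\le c_1a\Lambda/\sqrt m$. Validity and (d) give

$$
P(G,\ D=0,\ -2z\le Z\le-z)\ge(1-e^{-z})\beta z\ge\beta z^2/2 .
$$

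Subtracting the bound in Lemma 3, we find

$$
P(N>\gamma m)\ge\beta c_1^2\tau/32-4e^{-\gamma u/48}.
$$

Because $\tau\ge1/u$, there is $u_0$, depending only on $\beta$, such that

$$
P(N>\gamma m)\ge\beta c_1^2\tau/64\qquad\text{whenever }u\ge u_0. \tag{14}
$$

Choose an integer $k_1\ge\max(k_0,u_0,1)$, and choose $\varepsilon_0$ so that $L\ge4k_1^2$. Then $L\ge u_0$ and $k_1T\le M/2$.

For $0<n\le\gamma M/2$, let $m$ be the least multiple of $T$ that is at least $\max(n/\gamma,k_1T)$. Then $m\le n/\gamma+k_1T\le M$, so (14) applies. Since $T\le\Lambda^2$, we also have $\tau\ge c\min(1,\Lambda^2/n)$. This proves (5).

Integrating (5), and using that the integrand below is decreasing,

$$
E(N)\ge c\int_0^{\gamma M/2}\frac{\Lambda^2}{\Lambda^2+n}\,dn
\ge\frac{c\gamma}{2}\,\Lambda^2\log(1+M/\Lambda^2).
$$

This gives (6), since $M\ge\Lambda\sqrt L$. An exact MH rule has deficit zero, so (5) applies to it for arbitrarily small $\varepsilon$. ∎

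### Proof of Theorem 2

*Part 1.* Fix $Y$ and $Z_0$. The argument is that of Łatuszyński et al. (2011). We claim that

$$
P\{\text{level $j$ is reached}\mid(M_k)_{k\ge j}\}=\frac{\hat P_j^+-\hat P_j^-}{1+\varepsilon}. \tag{15}
$$

This is true for $j=0$. If it is true for $j$, then by (11) the conditional probability of continuing beyond level $j$ is $(P_j^+-P_j^-)/(1+\varepsilon)$. Averaging over $M_j$ given the later counts, and using Lemma 4, gives (15) for $j+1$. In particular, step 4 is almost surely never called with an empty interval.

By (15), the probability of accepting at level $j$ is

$$
\frac{E(P_j^--\hat P_j^-)}{1+\varepsilon}=\frac{E(P_j^-)-E(P_{j-1}^-)}{1+\varepsilon},
$$

where $P_{-1}^-=0$. The probability of accepting by level $j$ is thus $E(P_j^-)/(1+\varepsilon)$.

If there is a final level $j$, the algorithm stops by that level, and $E(P_j^-)=\min(1,e^Z)$.

Otherwise, (12) shows that the algorithm stops almost surely. By (10),

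$$
\operatorname{Var}(R_j)=e^{2Z}\left[\exp\{(Z_j^+-Z)/r_j\}-1\right]\to0 .
$$

Hence $E(P_j^-)=E\{\min(1,R_j)\}\to\min(1,e^Z)$.

*Part 2.* Now average over $Y$ and $Z_0$. By (12), (15) and (c),

$$
P(\text{level $j$ is reached})\le C\,4^{-j}. \tag{16}
$$

By (b) and Lemma 1, a grid of $m$ cells has $Z^+-Z^-\le C_0\Lambda/\sqrt m$, except with probability $e^{-m}$. Put

$$
n_j=\Lambda^2/w_j^2=\min(\Lambda^24^j,\ \Lambda\sqrt L\,2^j)\ge T2^j .
$$

Let $m_j^*$ be the first member of $T,2T,4T,\dots$ that is at least $C_0^2n_j$, so that $m_j^*\le2C_0^2n_j$. For members $m\ge m_j^*$ of this sequence, $P(m_j>m)\le e^{-m}$. Therefore

$$
\sum_jE(m_j-m_j^*)_+\le\sum_j\sum_{m\ge2^j}me^{-m}\le C .
$$

Because the brackets are nested, the Poisson points first examined at level $j$ have $t\in(r_{j-1},r_j]$, where $r_{-1}=0$. Given $Y$ and $Z_0$, their number is independent of whether level $j$ is reached, and its mean is at most $r_jw_j$. Together with (16), this gives

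$$
E(N)\le C+C\sum_{j\ge0}4^{-j}(n_j+r_jw_j).
$$

Each term with $j<j_0$ is at most $3\Lambda^2$.

For $j=j_0+i$, we have $w_j=w_{j_0}2^{-i/2}$ and $w_{j_0}^2=\Lambda2^{-j_0}/\sqrt L$. Also $\log(2/\eta_j)\le CL(1+i)$, because $j_0\le1+\log_2\sqrt L$. Hence

$$
4^{-j}(n_j+r_jw_j)\le C(1+i)\,2^{-i/2}\,\Lambda\sqrt L\,2^{-j_0}.
$$

Write $x=\sqrt L/\Lambda$. Since $2^{-j_0}\le\min(1,1/x)$, summing gives

$$
E(N)\le C+C\Lambda^2\{j_0+\min(x,1)\}.
$$

We have $j_0=0$ for $x\le1$, and $j_0\le1+\log_2x$ otherwise. Finally, $\Lambda^2\log(1+x)\ge\log2$. Part 2 follows.

*Part 3.* We may suppose that $n\ge8C_0^2\Lambda^2$. Let $j$ be the largest integer with $8C_0^2\Lambda^24^j\le n$. Here $n_j=\Lambda^24^j$, so $m_j^*\le n/4$.

Since the rates are constant, all Poisson points are generated at level 0, and their expected number is at most 2. If $N>n$, then level $j+1$ is reached, or $m_j>m_j^*$, or there are more than $n/2$ Poisson points. By (16), which also holds for $\varepsilon=0$,

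$$
P(N>n)\le C\,4^{-j}+e^{-4^j}+4/n\le C\Lambda^2/n. \qquad ∎
$$

### Proof of Theorem 3

On paths without jumps, the density of the target with respect to the proposal is proportional to $\exp\{-\int\phi(s,X_s)\,ds\}$ (GLR, Lemma 4). The event that neither the current nor the proposed path jumps therefore has some probability $p_*>0$.

Condition on this event. By validity, the conditional deficit is at most $\varepsilon/p_*$. It suffices to prove the bounds conditionally, since $p_*$ affects only the constants.

Let the observation interval be $[t,t+\Delta]$, with end points $x$ and $x'$. Put

$$
\psi(s,y)=-\Delta\,\phi\big(t+s\Delta,\ (1-s)x+sx'+\sqrt\Delta\,y\big),
\qquad H(Y)=\int_0^1\psi(s,Y_s)\,ds .
$$

The proposal $Y$ has law $\mathbb W$. The current path $Y^{\rm cur}$ is independent of it, with law proportional to $e^H\,\mathbb W$, and $Z=H(Y)-H(Y^{\rm cur})$.

Include $Y^{\rm cur}$ in the seed. We are then in the setting (3) with $T=K=\Lambda=1$ and $\chi=0$. Assumption (a) is immediate, so by Theorem 1 it remains to verify (d) for some $\beta$.

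Choose a compact interval $I\subset(0,1)$, a point $y_0$ and $\kappa>0$ such that $I\times[y_0-2\kappa,y_0+2\kappa]$ lies in an open set on which $\partial_y\psi$ is continuous and non-zero. For small $\beta$, every point of this rectangle is sensitive.

Let $e$ be the symmetric tent on $I$ with $\int(e')^2=1$, and write $Y=Y^\circ+\xi e$ as in Appendix A. Consider the event

$$
\mathcal E=\Big\{\sup_I|Y^\circ-y_0|<\kappa,\quad\sup_{[0,1]}|Y^\circ|<|y_0|+1,\quad|\xi|\max e<\kappa\Big\}.
$$

It is a non-empty open set, so it has positive probability. It is contained in $G$ when $\beta$ is small.

On $\mathcal E$, for fixed $Y^\circ$, the map $\xi\mapsto H(Y^\circ+\xi e)$ has a derivative of constant sign, uniformly bounded away from zero. The measure $\mathbb W(H\in\cdot\,,\ \mathcal E)$ therefore has a bounded density $f$, with $\int f>0$.

Since $H$ is bounded on $\mathcal E$, the law of $H(Y^{\rm cur})$ dominates a positive multiple of $f(v)\,dv$. Thus $P(Z\in\cdot\,,\ G)$ dominates a positive multiple of the measure with density

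$$
z\mapsto\int f(v+z)f(v)\,dv .
$$

As $f\in L^2$, this function is continuous, and it is positive at zero. Hence (d) holds for small $\beta$. ∎

### Proof of Proposition 1

Concatenate the proposed and current bridges, so that $T=2$. Boundedness of $\phi$ gives (a), and boundedness of $\phi'$ gives (b). The two bridges are independent, so (c) follows if $H$, defined in the previous proof, has a bounded density under $\mathbb W$.

We use the following standard criterion (Nualart, 2006, Section 2.1.1). A Wiener functional $H$ in the Malliavin–Sobolev space $\mathbb D^{2,4}$, whose derivative $\mathcal DH$ satisfies $E\|\mathcal DH\|^{-8}<\infty$, has a bounded density.

Write $Y_s=W_s-sW_1$. The bounds on $\phi'$ and $\phi''$ give $H\in\mathbb D^{2,4}$, with

$$
\mathcal D_uH=\int_0^1\partial_y\psi(s,Y_s)\,(\mathbf 1\{u\le s\}-s)\,ds .
$$

The derivative of this expression in $u$ is $-\partial_y\psi(u,Y_u)$.

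Since $\phi'(x)\ne0$, there is $\kappa\in(0,1/2)$ such that $\partial_y\psi$ has constant sign and modulus at least $\kappa$ on $[0,\kappa]\times[-\kappa,\kappa]$. Let $\sigma$ be the minimum of $\kappa$ and the first time at which $|Y|=\kappa$. On $[0,\sigma]$, the function $u\mapsto\mathcal D_uH$ is monotone with slope of modulus at least $\kappa$. Thus $\|\mathcal DH\|^2\ge\kappa^2\sigma^3/12$.

By the reflection principle, $P(\sigma<u)$ decays faster than any power of $u$ as $u\to0$. So $\sigma$ has all negative moments and the criterion applies. Theorem 2(2) now gives the result. ∎

### Proof of Proposition 2

Constants in this proof depend only on $\rho$ and $B$. Let $\bar x_i(s)$ be the chord of the $i$th bridge in rescaled time. On the $i$th unit interval we may take

$$
\chi(s,y)=\tfrac12\rho^2\Delta_i\{\bar x_i(s)+\sqrt{\Delta_i}\,y-\mu\}^2,
\qquad
\psi(s,y)=\rho^2(\mu'-\mu)\Delta_i^{3/2}\,y .
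$$

Assumption (b) holds with $K=\max(1,\rho^2B)T^{-1/2}$.

We have $\chi\ge0$ and $E_{\mathbb W}\int_0^T\chi(s,Y_s)\,ds\le CT$. By Jensen's inequality, the normalising constant of $\mathbb Q$ is at least $e^{-CT}$. This gives (a).

Under $\mathbb Q$, the bridges are independent and Gaussian. The $i$th has the covariance of a unit-length Ornstein–Uhlenbeck bridge with rate $\rho\Delta_i\in[0,\rho]$. The variance of its integral therefore lies between two positive constants.

The assumptions on the $\Delta_i$ and on $\mu'-\mu$ then give $c\le\operatorname{Var}(Z)\le C$. Since $|E(Z)|\le B$, the Gaussian density of $Z$ is bounded above everywhere and bounded below on $[-2,0]$. The upper bound gives (c).

At least $T/(2B)$ bridges have both $\Delta_i\ge1/2$ and $(x_i-\mu)^2+(x_i'-\mu)^2\le2B^2$. Let $F$ be the union of the middle halves of their unit intervals, so that $|F|\ge T/(4B)$.

For $s\in F$, we have $|E(Y_s)|\le C$ and $\operatorname{Var}(Y_s)\le1/4$. Conditioning on $Z=z\in[-2,0]$ does not increase this variance. It shifts the mean by

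$$
\operatorname{Cov}(Y_s,Z)\,\frac{z-E(Z)}{\operatorname{Var}(Z)},
$$

which is bounded by a constant.

By Markov's inequality, there is thus a constant $C_1$ such that, given $Z=z$, with probability at least $1/2$ we have $|Y_s|\le C_1$ on at least half of $F$. For small $\beta$, every point of $F\times[-C_1,C_1]$ is sensitive and $|F|/2\ge\beta T$.

Hence $P(G\mid Z=z)\ge1/2$ for $z\in[-2,0]$. Together with the lower bound on the density of $Z$, this gives (d). ∎
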